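# A Two-Thirds Law for the Worst-Case Error of Differentiable Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differentiable particle filters replace resampling by a smooth map from $N$ weighted particles to $N$ equally weighted ones. We determine how accurate such a map can be on $[0,1]^d$, for fixed $d\ge2$. The error is the root mean square over a family of bounded Lipschitz test functions, which the scheme may know in advance, and we take the worst case over families and inputs. The optimal order is $N^{-\frac12(1+2/d)}$ for unrestricted schemes. We prove that it is exactly $N^{-\frac13(1+2/d)}$ for continuous schemes, and that a smooth scheme attains it. In this sense $N$ differentiably resampled particles are worth $N^{2/3}$ ordinary ones, and the Monte Carlo rate is attainable if and only if $d\le4$. We derive consequences for simulated likelihoods. We also show that, on the unit ball in dimension $d\ge N+2$, every continuous scheme has worst-case Sinkhorn divergence bounded away from zero at fixed regularization, on inputs where the optimum is $O(1/N)$.

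## 1 Introduction

We first recall the role of resampling in particle filters (PF) and the reason for making it differentiable. We then describe the available error bounds and what this paper adds to them.

### 1.1 Particle Filtering

Consider a state-space model with latent states $X_t\in\mathcal X=[0,1]^d$, transition law $f_\theta(\cdot|x)$, observation density $g_\theta(y|x)$ and log-likelihood $\ell(\theta)=\log p_\theta(y_{1:T})$. At time $t$, the bootstrap PF draws $X_t^i\sim f_\theta(\cdot|\tilde X_{t-1}^i)$ for $i\in[N]:=\{1,\dots,N\}$ and assigns weights $w_t^i\propto g_\theta(y_t|X_t^i)$. Resampling then replaces this cloud by equally weighted particles $\tilde X_t^i$. Writing $\mathbf U$ for the random seed, the filter returns

$$\hat\ell(\theta;\mathbf U)=\sum_{t=1}^T\log\hat p_\theta(y_t|y_{1:t-1}),\qquad \hat p_\theta(y_t|y_{1:t-1})=\frac1N\sum_{i=1}^Ng_\theta(y_t|X_t^i).$$

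As in [5], we set $\ell^{\rm ELBO}(\theta)=\mathbb E_{\mathbf U}[\hat\ell(\theta;\mathbf U)]$, whether or not resampling is unbiased.

### 1.2 Differentiable Resampling

Classical resampling makes $\theta\mapsto\hat\ell(\theta;\mathbf u)$ discontinuous. Malik and Pitt [16] removed the jumps for $d=1$. Corenflos, Thornton and Doucet [5] did so in any dimension with the differentiable ensemble transform (DET), an entropic regularization of the transform of Reich [17]. They proved qualitative consistency results and asked for quantitative ones. They also proposed to search for the best equally weighted approximation of the cloud by differentiable gradient steps on a Sinkhorn divergence [5, Section 3.4].

This proposal raises a question that does not depend on any particular algorithm. How close can a differentiable map come to the best equally weighted approximation?

### 1.3 Related Work and Contributions

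Among discontinuous schemes, stratified resampling along the Hilbert curve [12] has variance $O(N^{-1-2/d})$ for Lipschitz test functions [15]. For the DET, [6] gives a bound of order $N^{-1/(2d)}$ for small regularization, assuming a Lipschitz transport map and the usual Wasserstein sampling rates. A scheme interpolating between Wasserstein quantization and randomized resampling is analyzed in [14]. Diffusion resampling [1] is shown to be consistent. A relaxation of systematic resampling [7] has an error bound which, as its authors note, is not uniform near the jumps. We are not aware of a lower bound on the rate that applies to all differentiable schemes.

Continuity constraints are classical in approximation theory. Nonlinear widths [9] bound continuous methods in terms of their number of parameters, and best approximation by neural networks is known to be discontinuous [13]. Counting parameters does not explain the loss found here, which disappears when the output weights may be unequal (Section 3.2).

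Our upper bound uses estimates of Gelfand numbers of convex hulls [3, 4, 18] and Carathéodory reduction. The stability of that reduction under small perturbations is studied in [2].

We make three contributions.

- We find the exact worst-case order of the error of continuous resampling, for test functions with one or two derivatives. The lower bound uses only continuity in the weights, and the upper bound is attained by a polynomial map.
- We bound the likelihood bias of the resulting filter in smooth, strongly mixing models. We also construct models, depending on $N$, in which the obstruction appears in the log-likelihood itself.
- We show that no continuous scheme solves the Sinkhorn problem of [5] to within a factor $o(N)$ on all inputs when $d\ge N+2$.

All proofs are in the Appendices. Unless stated otherwise, $c$, $C$, $N_0$ and the constants in $\asymp$ are positive and depend only on $d$.

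## 2 Measuring the Resampling Error

### 2.1 Schemes and Test Functions

Let $\Delta_N$ be the probability simplex. A *scheme* is a map

$$R:\mathcal X^N\times\Delta_N\to(\mathbb R^d)^N,\qquad(\mathbf x,\mathbf w)\mapsto\tilde{\mathbf x}.$$

We write $\alpha=\sum_iw_i\delta_{x_i}$ and $\tilde\alpha=\frac1N\sum_i\delta_{\tilde x_i}$. We do not require the outputs to be convex combinations of the inputs, and we impose no symmetry. A randomized scheme gives one such map for each value of its seed.

Let $\mathcal F_1$ be the class of 1-Lipschitz maps $\Phi$ from $\mathbb R^d$ into the unit ball of a real Hilbert space. Let $\mathcal F_2\subset\mathcal F_1$ consist of those that have a 1-Lipschitz derivative. We measure the error by the maximum mean discrepancy

$$D_\Phi(\alpha,\tilde\alpha)=\|\alpha(\Phi)-\tilde\alpha(\Phi)\|.$$

For example, let $\psi_1,\dots,\psi_M$ be 1-Lipschitz and bounded by one, as in [5]. Then $\Phi=M^{-1/2}(\psi_1,\dots,\psi_M)$ belongs to $\mathcal F_1$, and $D_\Phi$ is the root mean square error over these functions. In filtering, the natural test functions are the likelihoods of the possible next observations.

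If $\Phi\in\mathcal F_s$ and $\nu$ is a finitely supported probability measure with mean $\bar x$, then expanding around $\bar x$ gives

$$\|\nu(\Phi)-\Phi(\bar x)\|\le\operatorname{diam}(\operatorname{supp}\nu)^s.\tag{1}$$

### 2.2 Minimax Errors

For $s\in\{1,2\}$, define

$$\mathcal E_s^{\rm cont}(N)=\sup_{\Phi\in\mathcal F_s}\ \inf_{R\text{ continuous}}\ \sup_{\mathbf x,\mathbf w}D_\Phi(\alpha,\tilde\alpha).$$

Define $\mathcal E_s^{\rm all}(N)$ in the same way, with the infimum over all schemes. In both cases the scheme is chosen after $\Phi$, so it may be tailored to the loss or to the model. Thus $\mathcal E_s^{\rm all}$ is the worst-case error of the best equally weighted approximation, and any gap between the two quantities is due to continuity alone.

## 3 The Limits of Differentiable Resampling

### 3.1 The Two-Thirds Law

**Proposition 3.1.** Let $d\ge2$, $s\in\{1,2\}$ and $N\ge N_0$.

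(i) There exist $\Phi\in\mathcal F_s$ and distinct locations $\mathbf x\in\mathcal X^N$ with the following property. Let $W=\{\mathbf w\in\Delta_N:\frac13\le Nw_i\le3\text{ for all }i\}$. If $R(\mathbf x,\cdot)$ is continuous on $W$, then for some $\mathbf w\in W$,
$$D_\Phi(\alpha,\tilde\alpha)\ge cN^{-\frac13(1+2s/d)}.$$

(ii) For every $\Phi\in\mathcal F_s$ there is a scheme with values in $\mathcal X^N$, polynomial in $(\mathbf x,\mathbf w)$, such that for all inputs
$$D_\Phi(\alpha,\tilde\alpha)\le CN^{-\frac13(1+2s/d)}.$$

(iii) If $s=1$, or if $s=2$ and $d\ge5$, then $\mathcal E_s^{\rm all}(N)\asymp N^{-\frac12(1+2s/d)}$. In these cases,
$$\mathcal E_s^{\rm cont}(N)\asymp\mathcal E_s^{\rm all}(N)^{2/3}.$$

The upper bound in (iii) for $s=1$ is that of [15]. Parts (i) and (ii) show that the worst-case error of continuous resampling can be $O(N^{-1/2})$ exactly when $d\le4s$. For Lipschitz test functions in the plane, the two rates are $N^{-1}$ and $N^{-2/3}$.

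Part (i) does not rely on degenerate weights. It applies to the DET at any regularization and to any continuous correction of it. It also applies, seed by seed, to the schemes of [1, 7]. The family $\Phi$ depends on $N$, but one fixed family works for all $N\ge N_0$ at the cost of a factor $\log N$ (Appendix A).

The idea behind the exponent is as follows. Place the cloud in $K$ separated clusters whose masses can vary. A continuous scheme can change the number of particles in a cluster only by moving a particle through the empty region around it. Brouwer's theorem gives one weight vector at which a fixed fraction of the clusters are affected simultaneously: each either has a particle in transit or carries the wrong mass.

Particles in transit all bias the test functions in the same direction, so their errors add up to order $K/N$. Wrong masses add in quadrature and cost $K^{-1/2}$. The two costs agree at $K=N^{2/3}$.

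### 3.2 A Scheme Attaining the Bound

Algorithm 1 uses a fine grid $V\subset\mathcal X$, ordered along the Hilbert curve, with multilinear hat functions $\lambda_v$. It also uses a vector $A:\mathcal X\to\mathbb R^n$ of $n=O(N^{2/3})$ moment functions chosen from $\Phi$. Appendix B constructs $A$, together with a continuous map $S$ which returns a probability vector on $V$ having prescribed moments and at most $n+1$ nonzero entries.

**Algorithm 1** Compressed Ensemble Transform

1. Spread the cloud on the grid: $p_v=\sum_iw_i\lambda_v(x_i)$ for $v\in V$.
2. Compress it: $\mathbf q=S\big(\sum_vp_vA(v)\big)$.
3. Cut $[0,1]$ into consecutive intervals $I_v$ of lengths $q_v$, and return
$$\tilde x_i=N\sum_{v\in V}\big|I_v\cap[\tfrac{i-1}N,\tfrac iN]\big|\,v,\qquad i\in[N].$$

Because of the compression, at most $n$ outputs are averages of different grid points, whatever the input. The map is continuous, and a polynomial approximation of it gives Proposition 3.1(ii).

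The proof also shows two ways in which continuity is free. Stopping after Step 2, with $n\asymp N$, gives a continuously varying *weighted* measure with at most $N$ atoms and error $O(N^{-\frac12(1+2s/d)})$. Omitting Step 2 gives a continuous equally weighted scheme with the usual quantization error $O(N^{-1/d})$ in the 1-Wasserstein distance. The loss therefore comes from imposing continuity and equal weights together, and a worst-case Wasserstein rate does not reveal it.

### 3.3 Consequences for the Likelihood

We first give a quantitative counterpart of [5, Proposition 3.3] for this scheme.

**Proposition 3.2.** Let $d\ge2$, $s\in\{1,2\}$ and $N\ge N_0$. Suppose that the densities $f_\theta$ and $g_\theta$ take values in $[\delta,\delta^{-1}]$ for some $\delta>0$. Suppose also that, for some $\Phi\in\mathcal F_s$ and $B<\infty$,
$$\|\alpha f_\theta-\alpha'f_\theta\|_{L^1}\le B\,D_\Phi(\alpha,\alpha')\tag{2}$$
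for all $\theta$ and all probability measures $\alpha,\alpha'$ on $\mathcal X$. Then the bootstrap PF using the scheme of Proposition 3.1(ii) satisfies, for all $\theta$, $T$ and $y_{1:T}$,
$$\frac1T\big|\ell^{\rm ELBO}(\theta)-\ell(\theta)\big|\le C(d,\delta,B)\,N^{-\frac13(1+2s/d)}.$$

The exponent exceeds $1/3$ in every dimension. Condition (2) holds with $s=2$ if $\theta$ ranges over a cube $\Theta$ and $f_\theta(x'|x)$ is jointly smooth. To see this, extend $f$ smoothly with compact support in $x$. Then let $\Phi(x)$ be a small multiple of $(\theta,x')\mapsto f_\theta(x'|x)$ in the Sobolev space $H^k(\Theta;L^2(\mathcal X))$ with $k>\dim\Theta/2$, and use the Sobolev embedding.

For the opposite direction, Appendix C defines a model $\mathcal M_m$ for each even $m$. It has $m^d/2$ parameters, its likelihood values lie in $[\frac12,\frac32]$, and its state is redrawn at odd times and held fixed at even times. Let $\mathbb E_\theta$ average over data from the model. The predictive loss after one resampling step is

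$$\Gamma(\theta,\mathbf u)=\mathbb E_\theta\big[\log p_\theta(Y_2|Y_1)-\log\hat p_\theta(Y_2|Y_1)\big].$$

A scheme could try to confine its bad inputs to a very small set by making its transitions steep. To quantify this, we say that a scheme has *slope at most $L$* if, for every seed, every $\mathbf x$, every $i$ and all positive weight vectors,

$$\|R_i(\mathbf x,\mathbf w)-R_i(\mathbf x,\mathbf w')\|\le LN\|\mathbf w-\mathbf w'\|_1.\tag{3}$$

The DET has slope at most $\sqrt d$ for every regularization parameter (Lemma C.1).

**Proposition 3.3.** Let $d\ge2$ and $N\ge N_0$, and consider the bootstrap PF.

(i) There is an $m$ with $m^d\asymp N^{2/3}$ such that, in $\mathcal M_m$, every scheme continuous in the weights satisfies
$$\sup_\theta\Gamma(\theta,\mathbf u)\ge cN^{-\frac23-\frac4{3d}}\quad\text{for every seed }\mathbf u.$$
In the same model, systematic resampling after sorting by cluster satisfies $\mathbb E_{\mathbf U}\sup_\theta\Gamma(\theta,\mathbf U)\le CN^{-1-\frac4{3d}}$.

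(ii) For each $L\ge1$ there is an $m$ such that, in $\mathcal M_m$, every possibly randomized scheme of slope at most $L$ admits a parameter $\theta$ with
$$\frac1T\,\mathbb E_\theta\big[\ell(\theta)-\ell^{\rm ELBO}(\theta)\big]\ge c\,(LN)^{-\frac{2d+4}{3d-2}}\quad\text{for all even }T.$$
For multinomial resampling, the left side is at most $C/N$ for every $\theta$.

Part (i) concerns a frozen seed, as in simulated maximum likelihood, and shows a loss by a factor $N^{1/3}$. Part (ii) averages over the seed. For $d\ge7$, it shows that schemes of bounded slope cannot match the $O(1/N)$ bias of the ordinary PF uniformly over these models.

The models $\mathcal M_m$ forget their state in two steps, but they do not satisfy the one-step mixing condition of Proposition 3.2 or of [5]. We do not claim that the exponent in (ii) is sharp.

### 3.4 Extension to the Sinkhorn Divergence

Proposition 3.1 fixes the dimension and chooses a difficult loss. We now fix the loss used in [5] and let the dimension grow. For $\epsilon>0$, let

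$$\mathrm{OT}_\epsilon(\alpha,\beta)=\min_\pi\Big\{\int\|x-x'\|^2\,\mathrm d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta)\Big\},$$

where $\pi$ ranges over couplings of $\alpha$ and $\beta$. The Sinkhorn divergence is $\mathrm{SD}_\epsilon(\alpha,\beta)=\mathrm{OT}_\epsilon(\alpha,\beta)-\frac12\mathrm{OT}_\epsilon(\alpha,\alpha)-\frac12\mathrm{OT}_\epsilon(\beta,\beta)$.

**Proposition 3.4.** Let $\mathcal X$ now be the closed unit ball of $\mathbb R^d$, and let $1\le n<\min(N,\lfloor d/2\rfloor)$. For every scheme that is jointly continuous on $\mathcal X^N\times\Delta_N$, there is an input with effective sample size $1/\sum_iw_i^2\ge N-n$ such that, for all $\epsilon>0$,
$$\mathrm{SD}_\epsilon(\alpha,\tilde\alpha)\ge\frac{\epsilon}{8(1+\epsilon^2)^2}\Big(\frac nN\Big)^2.$$
For the same input, some equally weighted $N$-point measure $\beta$ has $\mathrm{SD}_\epsilon(\alpha,\beta)\le8\pi/N$.

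When $N\ge2$ and $d\ge N+2$, we may take $n=\lfloor N/2\rfloor$, so that $n/N\ge1/3$. The difficulty in [5, Section 3.4] is therefore more than non-convexity. No initialization, optimizer or number of steps gives a worst-case guarantee near the optimum while the resulting map stays continuous.

## 4 Conclusion

For Lipschitz test functions in fixed dimension $d\ge2$, continuity multiplies the optimal worst-case exponent of resampling by exactly two thirds. Requiring smoothness costs nothing further. Our matching scheme is an existence result: it depends on the test family, and we have not bounded its computational cost or the variance of its gradients. The lower bound is a minimax statement, so particular models may allow faster rates. Two questions remain open: the optimal rate for test functions with more than two derivatives, and the sharp trade-off between slope and average error.

## Appendix A: Lower Bounds in Proposition 3.1

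### A.1 Notation and the test family

Let $m$ be even, $K=m^d$ and $J=K/2$. Divide $\mathcal X$ into $K$ cubes of side $1/m$, with centres $v_1,\dots,v_K$. Let $B_k$ be the ball of radius $1/(4m)$ around $v_k$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{\|x\|\le\frac14\}$ and is supported in $\{\|x\|<\frac12\}$. The functions $\chi_k(x)=\chi(m(x-v_k))$ have disjoint supports, and $\chi_k=1$ on $B_k$. Choose $a\in(0,\frac12]$ so that the derivatives of $a\chi$ of order at most two have norm at most one. Set

$$h=am^{-s},\qquad\psi_\sigma=h\sum_{k=1}^K\sigma_k\chi_k,\qquad\Phi_m=2^{-K/2}(\psi_\sigma)_{\sigma\in\{0,1\}^K}.$$

Then $0\le\psi_\sigma\le\frac12$ and $\Phi_m\in\mathcal F_s$.

Let $\alpha$ put mass $p_k$ on $B_k$, with $\sum_kp_k=1$. For any output $\tilde{\mathbf x}\in(\mathbb R^d)^N$, define

$$n_k=\sum_i\chi_k(\tilde x_i),\qquad e_k=n_k-Np_k,\qquad\rho_k=\sum_{i:\,\chi_k(\tilde x_i)>0}\big(1-\chi_k(\tilde x_i)\big)\ge0.$$

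The sum $n_k+\rho_k$ counts the outputs in $\{\chi_k>0\}$. Hence

$$n_k+\rho_k\in\mathbb Z,\qquad\sum_k\rho_k\le N-\sum_kn_k=-\sum_ke_k.\tag{4}$$

For uniform $\sigma$ we have $\mathbb E[\sigma_k\sigma_l]=\frac14(1+\mathbf 1_{k=l})$. Together with (4), this gives

$$D_{\Phi_m}(\alpha,\tilde\alpha)^2=\frac{h^2}{4N^2}\Big[\Big(\sum_ke_k\Big)^2+\|\mathbf e\|_2^2\Big]\ge\frac{h^2}{4N^2}\Big[\Big(\sum_k\rho_k\Big)^2+\|\mathbf e\|_2^2\Big].\tag{5}$$

For $\theta\in[-1,1]^J$ and $j\in[J]$, let

$$p_j(\theta)=\frac{1+\theta_j/2}K,\qquad p_{J+j}(\theta)=\frac{1-\theta_j/2}K.$$

We write $\alpha_\theta$ for any probability measure with $\alpha_\theta(B_k)=p_k(\theta)$ for all $k$.

### A.2 A fixed point lemma

**Lemma A.1.** Let $K\le N/2$, and let $\theta\mapsto\tilde{\mathbf x}(\theta)$ be any continuous map from $[-1,1]^J$ to $(\mathbb R^d)^N$. Then for some $\theta$,
$$D_{\Phi_m}\big(\alpha_\theta,\tilde\alpha(\theta)\big)\ge\frac h{16}\min\Big(\frac KN,\frac1{\sqrt K}\Big).$$

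*Proof.* Choose $b\in\mathbb Z+\frac12$ with $|b-N/K|\le\frac12$, and let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$. The map
$$\theta\mapsto\big(\Pi(\theta_j+b-n_j(\theta))\big)_{j\in[J]}$$
is a continuous self-map of $[-1,1]^J$. By Brouwer's theorem it has a fixed point. At this point, each $j\in[J]$ is of one of two types.

1. We have $n_j=b$. Then $\rho_j\ge\frac12$ by (4).
2. Either $n_j<b$ and $\theta_j=1$, or $n_j>b$ and $\theta_j=-1$. Then $|e_j|\ge\frac N{2K}-\frac12\ge\frac N{4K}$.

At least $J/2=K/4$ indices have the same type. If this is the first type, then $\sum_k\rho_k\ge K/8$. Otherwise $\|\mathbf e\|_2\ge N/(8\sqrt K)$. In both cases (5) gives the claim. □

### A.3 Proofs

*Proof of Proposition 3.1(i).* Let $m\ge2$ be the smallest power of two with $m^d\ge N^{2/3}$. Then $K\asymp N^{2/3}$, and $K\le N/2$ for $N\ge N_0$.

Place $N_k\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ distinct points in $B_k$, with $\sum_kN_k=N$. Give each point of $B_k$ the weight $p_k(\theta)/N_k$. Since $N/(KN_k)\in[\frac23,\frac32]$, this weight vector lies in $W$. It depends continuously on $\theta$, so Lemma A.1 applies. The resulting error is at least $cm^{-s}N^{-1/3}$, which has the required order. □

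*Remark (one family for all $N$).* The orthogonal sum $\Phi=\bigoplus_{l\ge1}(2l)^{-1}\Phi_{2^l}$ lies in $\mathcal F_s$, and $D_\Phi\ge(2l)^{-1}D_{\Phi_{2^l}}$ for every $l$. The proof above uses $l=O(\log N)$. Hence this single $\Phi$ gives the bound in (i), divided by $\log N$, for all $N\ge N_0$.

*Proof of the lower bound in (iii).* Let $m$ be the largest even integer with $m^d\le N$, so that $K\asymp N$. Put mass $p_k=1/(2N)$ at $v_k$ for $k<K$, and the remaining mass at $v_K$. As $K$ is even, every $Np_k$ lies in $\mathbb Z+\frac12$.

By (4), any output satisfies $|e_k|+\rho_k\ge\frac12$ for all $k$. Thus $\sum_k\rho_k\ge K/4$ or $\|\mathbf e\|_2\ge\sqrt K/4$. By (5), the error is at least $h\sqrt K/(8N)\ge cN^{-1/2-s/d}$. □

## Appendix B: Upper Bounds in Proposition 3.1

### B.1 Auxiliary results

We use two published results.

**Carl–Pajor inequality [4].** There is a universal constant $C_0$ with the following property. Let $u_1,\dots,u_M$ be vectors in a Hilbert space, and let $1\le k\le M$. Then there is a linear map $\Lambda:\mathbb R^M\to\mathbb R^{k-1}$ such that
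$$\Big\|\sum_vz_vu_v\Big\|\le C_0\sqrt{\frac{\log(1+M/k)}k}\ \max_v\|u_v\|\ \|z\|_1\qquad\text{whenever }\Lambda z=0.$$

**Hilbert curve (see [15, Section 4]).** There is a surjection $\gamma:[0,1]\to\mathcal X$ with $\|\gamma(t)-\gamma(t')\|\le2\sqrt{d+3}\,|t-t'|^{1/d}$.

Let $V_j=2^{-j}\mathbb Z^d\cap\mathcal X$, and let $(\lambda_{j,v})_{v\in V_j}$ be its multilinear hat functions. For each $x\in\mathcal X$, the numbers $\lambda_{j,v}(x)$ form a probability vector with mean $x$, supported on the vertices of one grid cube. By (1), the interpolant $\mathcal I_j\Phi=\sum_v\lambda_{j,v}\Phi(v)$ satisfies

$$\sup_{\mathcal X}\|\mathcal I_j\Phi-\Phi\|\le(\sqrt d\,2^{-j})^s.\tag{6}$$

The next lemma is a version of the Gelfand number bounds in [3, 18]. We prove it in the form that we need.

**Lemma B.1.** Let $\Phi\in\mathcal F_s$ and $K=2^{ld}$ for an integer $l\ge0$. There is a continuous map $A:\mathcal X\to\mathbb R^n$, with $n\le(2^d+1)K$, such that any probability measures on $\mathcal X$ with $\alpha(A)=\alpha'(A)$ satisfy
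$$D_\Phi(\alpha,\alpha')\le CK^{-1/2-s/d}.$$

*Proof.* The function $\mathcal I_{j-1}\Phi$ is multilinear on each cube of level $j$. Therefore
$$\mathcal I_j\Phi-\mathcal I_{j-1}\Phi=\sum_{v\in V_j}\lambda_{j,v}u_{j,v},\qquad u_{j,v}=\Phi(v)-\mathcal I_{j-1}\Phi(v),$$
and $\|u_{j,v}\|\le C2^{-js}$ by (6).

For $r\ge1$, apply the Carl–Pajor inequality to $(u_{l+r,v})_v$ with $k_r=\lceil K2^{-r}\rceil$, and call the resulting map $\Lambda_r$. Let the coordinates of $A$ be the functions $\lambda_{l,v}$, together with the coordinates of $x\mapsto\Lambda_r\big((\lambda_{l+r,v}(x))_v\big)$ for all $r\ge1$. Their number is at most
$$2^dK+\sum_{r\ge1}(k_r-1)\le(2^d+1)K.$$

Suppose that $\alpha(A)=\alpha'(A)$. Then $(\alpha-\alpha')(\mathcal I_l\Phi)=0$. For each $r$, the vector $z_v=(\alpha-\alpha')(\lambda_{l+r,v})$ satisfies $\Lambda_rz=0$ and $\|z\|_1\le2$. Moreover $|V_{l+r}|/k_r\le2^{d+r(d+1)}$. Summing over levels, which is justified by (6), gives
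$$D_\Phi(\alpha,\alpha')\le C\sum_{r\ge1}2^{-(l+r)s}\sqrt{\frac{r2^r}K}\le CK^{-1/2-s/d},$$
because $s>\frac12$. □

**Lemma B.2.** Let $V$ be finite, $A:V\to\mathbb R^n$ and $P=\operatorname{conv}A(V)$. There is a continuous map $S$ from $P$ to the probability vectors on $V$ such that $S(z)$ has at most $n+1$ nonzero entries and $\sum_vS(z)_vA(v)=z$.

*Proof.* Triangulate the polytope $P$ without adding vertices. For each vertex $z$, choose $v\in V$ with $A(v)=z$ and let $S(z)$ be the unit mass at $v$. Extend $S$ affinely over each simplex. These extensions agree on common faces, and each simplex has at most $n+1$ vertices. □

### B.2 Proof of Proposition 3.1(ii)

Choose $K=2^{ld}\asymp N^{2/3}$, and take $A$ from Lemma B.1. Let $V=V_j$ with $2^j\ge N$, and take $S$ from Lemma B.2. For each $v\in V$, fix $t_v$ with $\gamma(t_v)=v$, and order $V$ by these values. With these choices, every step of Algorithm 1 is continuous.

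*Steps 1 and 2.* Put $\alpha'=\sum_vp_v\delta_v$ and $\alpha''=\sum_vq_v\delta_v$. By (6), $D_\Phi(\alpha,\alpha')\le C/N$. Since $\alpha''(A)=\alpha'(A)$, Lemma B.1 gives $D_\Phi(\alpha',\alpha'')\le CK^{-1/2-s/d}$.

*Step 3.* Define the probability measures
$$\nu_i=N\sum_v\big|I_v\cap[\tfrac{i-1}N,\tfrac iN]\big|\,\delta_v.$$
Then $\alpha''=\frac1N\sum_i\nu_i$, and $\tilde x_i$ is the mean of $\nu_i$. Let $\tau_i$ be the difference between the largest and smallest $t_v$ on the support of $\nu_i$. The ordering implies $\sum_i\tau_i\le1$.

The intervals $I_v$ of positive length have at most $n$ endpoints in $(0,1)$. Hence at most $n$ of the $\tau_i$ are nonzero. By (1), the Hölder property of $\gamma$ and the concavity of $t\mapsto t^{s/d}$,
$$D_\Phi(\alpha'',\tilde\alpha)\le\frac CN\sum_i\tau_i^{s/d}\le\frac CN\,n^{1-s/d}.$$

Adding the three errors, and using $s\le d$, we obtain
$$D_\Phi(\alpha,\tilde\alpha)\le C\Big(\frac1N+K^{-1/2-s/d}+\frac{K^{1-s/d}}N\Big)\le CN^{-\frac13(1+2s/d)}.$$

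*Smoothing.* Replace each output coordinate $t$ by $(1-2/N)t+1/N$. By the Stone–Weierstrass theorem, the result can be approximated within $1/N$ by a polynomial on the compact set $\mathcal X^N\times\Delta_N$. The outputs stay in $\mathcal X$, and each moves by at most $2\sqrt d/N$ in total. As $\Phi$ is 1-Lipschitz, the bound is preserved. □

### B.3 Proof of the upper bound in Proposition 3.1(iii)

For each input, it suffices to construct a random output with the required mean squared error and then select a good realization.

*The case $s=1$.* We follow [15]. Order the atoms of $\alpha$ along $\gamma$, form the measures $\nu_i$ as above, and draw $\tilde x_i\sim\nu_i$ independently. Then
$$\mathbb E\,D_\Phi^2\le CN^{-2}\sum_i\tau_i^{2/d}\le CN^{-1-2/d}.$$

*The case $s=2$, $d\ge5$.* We apply balanced rounding [8] at successive scales. Keep $\lfloor Nw_i\rfloor$ copies of $x_i$, and let $p_i$ be the fractional part of $Nw_i$. Choose $j_0$ with $Nd\,4^{-j_0}\le1$, and process the nested dyadic partitions of levels $j=j_0,\dots,0$.

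In each cell, let $I$ index the points whose current $p_i$ lies in $(0,1)$. Consider the polytope
$$\Big\{q\in[0,1]^I:\ \sum_{i\in I}(q_i-p_i)=0,\ \ \sum_{i\in I}(q_i-p_i)x_i=0\Big\}.$$
Replace $(p_i)_{i\in I}$ by a random vertex of this polytope with mean $(p_i)_{i\in I}$, independently across cells. A vertex has at most $d+1$ non-integer coordinates. Hence $|I|\le2^d(d+1)$ at every level $j<j_0$.

The increment $\sum_{i\in I}(q_i-p_i)\Phi(x_i)$ has conditional mean zero. The constraints cancel the affine part of $\Phi$, so its norm is at most $|I|\,d\,4^{-j}$. At most $\min(N,2^{jd})$ cells of level $j$ are occupied. By orthogonality, the sum of all increments has second moment at most
$$1+C\sum_{j\ge0}\min(N,2^{jd})\,2^{-4j}\le CN^{1-4/d}.$$

After level zero, at most $d+1$ fractional coordinates remain, and their sum is an integer. Rounding them to $\{0,1\}$ while preserving this sum adds an error of norm at most $d+1$. We now have exactly $N$ points. Dividing by $N$ gives the bound $CN^{-1/2-2/d}$. □

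## Appendix C: Proofs of Propositions 3.2 and 3.3

### C.1 Proof of Proposition 3.2

Fix $\theta$ and drop it from the notation. Let $b_t(x)=p(y_{t:T}|X_t=x)$, so that $b_t=g(y_t|\cdot)\,fb_{t+1}$ with $b_{T+1}=1$. The bounds on $f$ and $g$ give $\sup b_t\le\delta^{-4}\inf b_t$.

Let $\beta_t$, $\alpha_t$ and $\tilde\alpha_t$ be the unweighted, weighted and resampled particle measures at time $t$. Let $\xi_1$ be the initial law and $\xi_t=\tilde\alpha_{t-1}f$ for $t\ge2$. Since $\beta_t(b_t)=\hat p(y_t|y_{1:t-1})\,\alpha_t(fb_{t+1})$ and $\xi_1(b_1)=p(y_{1:T})$, telescoping gives

$$\hat\ell-\ell=\sum_{t=1}^T\log\frac{\beta_t(b_t)}{\xi_t(b_t)}+\sum_{t=1}^{T-1}\log\frac{\tilde\alpha_t(fb_{t+1})}{\alpha_t(fb_{t+1})}.$$

Given the past, each ratio in the first sum has mean one and variance at most $\delta^{-8}/N$, and it is at least $\delta^4$. A second-order expansion shows that its logarithm has expectation at most $C(\delta)/N$ in absolute value.

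By (2), each term of the second sum is at most $\delta^{-4}BD_\Phi(\alpha_t,\tilde\alpha_t)$ in absolute value. Proposition 3.1(ii) completes the proof. □

### C.2 The model $\mathcal M_m$

We use the notation of Appendix A with $s=1$ and $\theta\in[-1,1]^J$. Observation densities are taken with respect to the uniform law on the finite observation space.

- At odd times, $X_t$ is uniform on $\bigcup_kB_k$, independently of the past. The observation $Y_t\in\{-1,1\}$ has density
$$g_\theta(y|x)=1+\frac y2\sum_{j=1}^J\theta_j\big(\chi_j(x)-\chi_{J+j}(x)\big).$$
- At even times, $X_t=X_{t-1}$. The observation $Y_t=(\sigma,\zeta)\in\{0,1\}^K\times\{-1,1\}$ has density $1+\zeta\psi_\sigma(x)$.

Thus $Y_1$ is uniform, and the posterior of $X_1$ given $Y_1=y$ has the form $\alpha_{y\theta}$.

For a fixed seed, let $\tilde\alpha(\theta)$ be the resampled measure when $Y_1=1$, and put $D(\theta)=D_{\Phi_m}(\alpha_\theta,\tilde\alpha(\theta))$. The case $Y_1=-1$ corresponds to replacing $\theta$ by $-\theta$.

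Both $\hat p_\theta(y_1)$ and $\hat p_\theta(y_2|y_1)$ are normalized densities. Hence $\Gamma$ is the average of two Kullback–Leibler divergences, one for each value of $Y_1$. For $a,a'\in[0,\frac12]$, the divergence between the laws $(1\pm a)/2$ and $(1\pm a')/2$ lies between $(a-a')^2/2$ and $2(a-a')^2$, by Pinsker's inequality and the $\chi^2$ bound. Averaging over $\sigma$ gives

$$\tfrac14D(\theta)^2\le\Gamma(\theta,\mathbf u)\le D(\theta)^2+D(-\theta)^2.\tag{7}$$

### C.3 Proof of Proposition 3.3(i)

Choose $m$ as in the proof of Proposition 3.1(i), so that $h^2\asymp N^{-4/(3d)}$. For a fixed seed, the initial locations do not depend on $\theta$, and the weights are continuous in $\theta$. Lemma A.1 and (7) give $\sup_\theta\Gamma\ge ch^2N^{-2/3}$.

For systematic resampling, let $\beta_k$ be the fraction of initial particles in $B_k$. Set $\eta^2=\sum_k(\beta_k-1/K)^2$, so that $\mathbb E[\eta^2]\le1/N$. Write $\omega_k=Kp_k(\theta)\in[\frac12,\frac32]$ and $Z=\sum_k\beta_k\omega_k\ge\frac12$. Then $|Z-1|\le\frac32\sqrt K\eta$.

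The weighted cloud gives $B_k$ the mass $\beta_k\omega_k/Z$, and
$$\Big(\sum_k\Big(\frac{\beta_k\omega_k}Z-p_k(\theta)\Big)^2\Big)^{1/2}\le3\Big(\eta+\frac{|Z-1|}{\sqrt K}\Big)\le8\eta.$$

After sorting by ball, systematic resampling changes each of these masses by at most $1/N$. All outputs remain in the balls, so $\sum_ke_k=0$. The identity in (5) now gives $\sup_\theta D(\theta)^2\le Ch^2(\eta^2+K/N^2)$. Taking expectations and using (7) proves the claim. □

### C.4 Proof of Proposition 3.3(ii)

Let $m$ be the smallest even integer with $m^{3d/2-1}\ge LN$. Then
$$mLN/K\le\sqrt K.\tag{8}$$

Fix the seed and let $Y_1=1$. Let $M_j$ be the number of initial particles in $B_j\cup B_{J+j}$. Since $\sum_jM_j=N$, at least $K/4$ indices $j\in[J]$ have $M_j\le4N/K$. Fix one of them.

The unnormalized weights $\omega_i$ are at least $\frac12$, so
$$\|\partial_{\theta_j}\mathbf w\|_1\le\frac{2\sum_i|\partial_{\theta_j}\omega_i|}{\sum_i\omega_i}\le\frac{2M_j}N.$$
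By (3), each $\tilde x_i$ is therefore $(8LN/K)$-Lipschitz in $\theta_j$.

Define $F_j=\sum_i\min\{1,2\chi_j(\tilde x_i)\}$, and note that $0\le F_j-n_j\le\rho_j$. For almost every $\theta_j$, only particles with $0<\chi_j(\tilde x_i)<\frac12$ contribute to $\partial_{\theta_j}F_j$. There are at most $2\rho_j$ such particles. Since $\|\nabla\chi_j\|\le Cm$, (8) gives
$$|\partial_{\theta_j}F_j|\le C\sqrt K\rho_j\quad\text{almost everywhere.}\tag{9}$$

Let $\langle\cdot\rangle$ denote the average over uniform $\theta\in[-1,1]^J$. Any Lipschitz function $F$ on $[-1,1]$ satisfies $\int_0^1(F(t)-F(-t))\,\mathrm dt\le\int_{-1}^1|F'|$. Hence $\langle\operatorname{sign}(\theta_j)F_j\rangle\le\langle|\partial_{\theta_j}F_j|\rangle$. Writing $Np_j=F_j-(F_j-n_j)-e_j$ and using (9), we get
$$\frac N{4K}=\big\langle\operatorname{sign}(\theta_j)Np_j\big\rangle\le(C\sqrt K+1)\langle\rho_j\rangle+\langle|e_j|\rangle.$$

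Sum over the chosen indices, and apply the Cauchy–Schwarz inequality and (5):
$$\frac N{16}\le C\sqrt K\,\Big\langle\sum_k\rho_k+\|\mathbf e\|_2\Big\rangle\le\frac{CN\sqrt K}h\,\langle D\rangle.$$
By (7) and Jensen's inequality, every seed therefore satisfies
$$\langle\Gamma(\cdot,\mathbf u)\rangle\ge\frac{ch^2}K\ge c\,(LN)^{-\frac{2d+4}{3d-2}}.$$
By Fubini's theorem, the same bound holds for $\mathbb E_{\mathbf U}\Gamma(\theta,\mathbf U)$ at some $\theta$.

Both the model and the filter restart at odd times. Each of the $T/2$ blocks thus contributes $\mathbb E_{\mathbf U}\Gamma(\theta,\mathbf U)$ to $\mathbb E_\theta[\ell-\ell^{\rm ELBO}]$, plus a nonnegative Kullback–Leibler term for its first observation. This proves the lower bound.

For multinomial resampling, fix the data in one block. Given the initial particles, the likelihood estimate has variance $O(1/N)$. Its conditional mean is an average of $N$ bounded i.i.d. variables whose expectation is the true likelihood. The ratio of the estimate to the true likelihood therefore has mean one and variance $O(1/N)$, and it is at least $\frac19$. Its logarithm has expectation $O(1/N)$. □

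### C.5 The slope of the DET

**Lemma C.1.** Let $P$ be the entropic optimal coupling with row sums $1/N$ and column sums $\mathbf w$, for any $\epsilon>0$ and any cost matrix not depending on $\mathbf w$. Then the scheme $\tilde x_i=N\sum_kP_{ik}x_k$ has slope at most $\sqrt d$.

*Proof.* For positive weights, $P_{ik}=\exp(a_i+b_k-c_{ik}/\epsilon)$, with potentials that can be chosen smooth in $\mathbf w$. Differentiating along a segment of weights gives $\dot P_{ik}=P_{ik}(\dot a_i+\dot b_k)$.

View $\dot P_{ik}$ as a signed flow from row $i$ to column $k$. Give row $i$ the potential $\dot a_i$ and column $k$ the potential $-\dot b_k$. Flow runs from higher to lower potential, so it has no directed cycle. It is conserved at each row, and the net inflow at column $k$ is $\dot w_k$.

The flow therefore decomposes into simple paths of total weight $\|\dot{\mathbf w}\|_1/2$. Each path uses at most two edges at row $i$, so $\sum_k|\dot P_{ik}|\le\|\dot{\mathbf w}\|_1$. Since $\|x_k\|\le\sqrt d$, integrating along the segment gives (3). □

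## Appendix D: Proof of Proposition 3.4

We use the Borsuk–Ulam theorem for the circle group [10], in the following form. Let $F_1,\dots,F_n$ be continuous complex functions on the unit sphere of $\mathbb C^{n+1}$. Suppose that $F_j(\lambda z)=\lambda^{k_j}F_j(z)$ for all $|\lambda|=1$, with integers $k_j\ge1$. Then the $F_j$ have a common zero.

### D.1 A family of inputs

Identify $\mathbb C^{n+1}$ with a subspace of $\mathbb R^d$, and fix distinct reals $t_1,\dots,t_N$. For a unit vector $z=(z_0,\dots,z_n)$, put $a_i(z)=\sum_j\bar z_jt_i^j$.

A nonzero polynomial of degree at most $n$ has at most $n$ roots. By compactness, there is an $\eta>0$ such that, for every $z$, at least $N-n$ indices satisfy $|a_i(z)|\ge2\eta$. Define
$$x_i(z)=\frac{a_i(z)\,z}{\max(|a_i(z)|,\eta)},\qquad w_i(z)\propto\omega_i(z)=\min\big\{1,(|a_i(z)|/\eta-1)_+\big\}.$$

This input is continuous in $z$ and unchanged under $z\mapsto\lambda z$. Every particle of positive weight lies on the circle $\mathcal C_z=\{\lambda z:|\lambda|=1\}$. The effective sample size is at least $\sum_i\omega_i\ge N-n$.

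Let $\tilde x_{ij}(z)$ be the complex coordinates of the projection of output $i$ onto $\mathbb C^{n+1}$. Set $\zeta_i(z)=\sum_jz_j\overline{\tilde x_{ij}(z)}$, so that $\zeta_i(\lambda z)=\lambda\zeta_i(z)$.

Apply the theorem to the elementary symmetric polynomials of $(\zeta_1,\dots,\zeta_N)$ of degrees $N-n+1,\dots,N$. At a common zero $z$, the polynomial $\prod_i(t-\zeta_i)$ is divisible by $t^n$, so at least $n$ of the $\zeta_i$ vanish. Let $E$ be the orthogonal complement in $\mathbb R^d$ of the plane of $\mathcal C_z$. We have found an input with
$$\alpha(\mathcal C_z)=1,\qquad\tilde\alpha(E)\ge n/N.\tag{10}$$

### D.2 Lower bound on the divergence

Let $\kappa(x,x')=e^{-\|x-x'\|^2/\epsilon}$. For finite measures, write $\langle\mu,\nu\rangle=\iint\kappa\,\mathrm d\mu\,\mathrm d\nu$, with associated norm $\|\cdot\|_\kappa$.

By [11], $\alpha$ has a symmetric potential $u$ such that $\mathrm{OT}_\epsilon(\alpha,\alpha)=2\alpha(u)$. Moreover, the measure $\mu=e^{u/\epsilon}\alpha$ satisfies $e^{u(x)/\epsilon}\int\kappa(x,\cdot)\,\mathrm d\mu=1$ on the support of $\alpha$. Define $\tilde u$ and $\nu$ in the same way from $\tilde\alpha$. Then $\|\mu\|_\kappa=\|\nu\|_\kappa=1$. As in [11], inserting $(u,\tilde u)$ into the dual of $\mathrm{OT}_\epsilon(\alpha,\tilde\alpha)$ gives
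$$\mathrm{SD}_\epsilon(\alpha,\tilde\alpha)\ge\epsilon\big(1-\langle\mu,\nu\rangle\big)=\tfrac\epsilon2\|\mu-\nu\|_\kappa^2.\tag{11}$$

Choose orthonormal coordinates $(\xi_1,\dots,\xi_d)$ whose first two axes span the plane of $\mathcal C_z$. Let
$$\varphi(\xi)=(1-\xi_1^2-\xi_2^2)^2e^{-\|\xi\|^2/\epsilon}.$$
In the reproducing kernel Hilbert space of $\kappa$, the functions $\xi^{\mathbf k}e^{-\|\xi\|^2/\epsilon}$ are orthogonal, with squared norms $\mathbf k!\,(\epsilon/2)^{|\mathbf k|}$. Hence $\varphi$ has squared norm $1+4\epsilon^2+4\epsilon^4=(1+2\epsilon^2)^2$. Also $\varphi\ge0$ and $\mu(\varphi)=0$.

Let $\nu_E$ be the restriction of $\nu$ to $E$. Since $\kappa>0$, we have $\|\nu_E\|_\kappa\le1$. For $x\in\mathcal C_z$ and $x'\in E$, orthogonality gives $\kappa(x,x')=\kappa(x,0)\varphi(x')$. Therefore
$$\langle\nu_E,\mu\rangle=\langle\mu,\delta_0\rangle\,\nu_E(\varphi)\le(\nu-\mu)(\varphi)\le(1+2\epsilon^2)\|\mu-\nu\|_\kappa.$$

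The equation for $\tilde u$ gives $\langle\nu_E,\nu\rangle=\tilde\alpha(E)$. By (10),
$$\frac nN\le\langle\nu_E,\nu-\mu\rangle+\langle\nu_E,\mu\rangle\le2(1+\epsilon^2)\|\mu-\nu\|_\kappa.$$
Combining this with (11) proves the lower bound.

### D.3 The best equally weighted approximation

Cut $\mathcal C_z$ into $N$ consecutive arcs of $\alpha$-mass $1/N$, splitting atoms where necessary. Let $\beta$ be uniform on one point from each arc. The arc lengths sum to at most $2\pi$, so the 1-Wasserstein distance satisfies $W_1(\alpha,\beta)\le2\pi/N$.

On the unit ball, the cost $\|x-x'\|^2$ is 4-Lipschitz in each variable. So is every entropic $c$-transform. By the semi-dual formula, $\mathrm{OT}_\epsilon$ is then 4-Lipschitz in each argument with respect to $W_1$. Consequently,
$$\mathrm{SD}_\epsilon(\alpha,\beta)=\tfrac12\big[\mathrm{OT}_\epsilon(\alpha,\beta)-\mathrm{OT}_\epsilon(\alpha,\alpha)\big]+\tfrac12\big[\mathrm{OT}_\epsilon(\alpha,\beta)-\mathrm{OT}_\epsilon(\beta,\beta)\big]\le\frac{8\pi}N.\qquad\square$$
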